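# A Quasi-Polynomial Approximation Scheme for the Planar Tethered Travelling Salesman Problem with Slightly More Tether: The Sparse Skeleton

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point robot moves among polygonal obstacles in the plane. It is attached to a base by a taut tether of length at most $L$, which it may cross. It must visit $N$ goals and return with the tether fully retracted. Existing optimal planners enumerate the tether states at each goal, and there can be exponentially many.

We give a deterministic algorithm for the tethered travelling salesman problem (TTSP) that runs in time $2^{(\varepsilon^{-1}\log n)^{O(1)}}$, where $n$ counts obstacle corners and goals. Its tour uses at most $(1+\varepsilon)L$ of tether and is at most $1+\varepsilon$ times as long as the best tour for tether length $L$. For an unlimited tether, this is a quasi-polynomial approximation scheme with no relaxation. The proof shows that some near-optimal tour consists of contractible loops attached to a skeleton that is sparse at every relevant scale.

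When the order of the goals is prescribed, we prove that the problem is NP-hard and give a fully polynomial approximation scheme that respects $L$ exactly.

**Index Terms.** Tethered Path Planning, Multi-Goal Planning, Approximation Schemes

## I. Introduction

A tether supplies a robot with power and communication, but it makes the robot's reach depend on its past motion. The same location can be reached with the cable laid around the obstacles in many ways, called *configurations*.

Yang, Xiong and Wang [1] proved that the configurations satisfying the length bound form a convex set. They then formulated the tethered multi-goal visiting problem (TMV), in which the order of the goals is given, and the TTSP, in which it is free. Their solvers list every admissible configuration at every goal. A row of $m$ obstacles can already produce $2^m$ configurations. This leaves the question of whether provably good tours can be found without that list.

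Approximation schemes for the ordinary TSP do not answer it. They reconnect strands of a tour that pass close to one another. Here such strands may carry different tether states, so reconnecting them can wrap the cable around an obstacle or put a distant goal out of reach. The tether also sweeps across free space, so its length cannot be read off as a distance along the tour.

In this paper we prove the following for a point robot with a taut, crossable tether in a planar polygonal environment.

1. **TTSP (Theorem 18).** A tour within $1+\varepsilon$ of the optimum for tether length $L$ can be found in time $2^{(\varepsilon^{-1}\log n)^{O(1)}}$ if it may use $(1+\varepsilon)L$ of tether. The number, size and spacing of the obstacles are unrestricted.
2. **TMV (Theorems 13 and 14).** The problem is NP-hard. A $(1+\varepsilon)$-approximation with no extra tether can be found in time $(n/\varepsilon)^{O(1)}$.

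The main step is Theorem 12. It confines all information about the tether to a sparse skeleton, so that the rest of the tour can be reconnected. The results are theoretical, and the exponents are large.

Section II reviews earlier work, and Section III defines the problems. Section IV collects elementary properties of tours. Section V constructs the skeleton, Section VI gives the algorithms, and Section VII concludes.

## II. Related Works

### A. Tethered Planning with a Single Goal

Xavier [2] and Brass, Vigan and Xu [3] gave polynomial algorithms for one goal among polygonal obstacles. Other planners search a homotopy-augmented grid [4] or visibility graph [5]. Battocletti, Boskos and De Schutter [6] triangulate the relevant part of the universal cover.

### B. Tethered Planning with Multiple Goals

McCammon and Hollinger [7] studied non-entangling tours using integer programming and heuristics. The planners of [1] and the later work [8] use explicit sets of goal configurations. We know of no earlier approximation scheme for TMV or TTSP.

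### C. Planar Network Design

Approximation schemes are known for Euclidean TSP [9], [10], planar subset TSP [11] and planar Steiner tree [12]. For planar networks with bounded path lengths, Chekuri and Jain [13] and Hershkowitz et al. [14] give polylogarithmic approximations in polynomial time. The latter achieve length slack $1+\varepsilon$ for directed Steiner tree. None of these problems has a homotopy constraint, and the bounded paths in [13], [14] lie inside the purchased network.

### D. Techniques Used in This Paper

Patching along a cut comes from [9], [10]. Treating dense and sparse parts separately follows Bartal, Gottlieb and Krauthgamer [15]. We also use region growing [16], fundamental-cycle separators [17], and reconnection in the style of shallow-light trees [18]. The exchange in Lemma 10 is a mod-2 relative of the bigon removal of Hass and Scott [19]. Theorem 14 combines context-free path search [20], applied to contractible walks by Erickson and Wang [21], with cost rounding as in [22].

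## III. Problem Modelling

The model is as follows.

1. The environment $\mathcal M$ is a compact connected polygon with disjoint polygonal holes.
2. The robot is a point and the tether has no thickness.
3. The tether is taut. Both the robot and the tether may cross the tether.
4. Running times refer to the real RAM.

The definitions in [1] also allow a disc robot, which we do not treat.

### A. Terminologies and Notations

The base is $p_0$ and the goals are $p_1,\dots,p_N$. The number $n$ counts these points and the corners of $\mathcal M$. Curves are polygonal. We write $|\alpha|$ for length, $*$ for concatenation and $\simeq$ for homotopy with fixed ends. The shortest-path metric of $\mathcal M$ is $d$, with balls $B(z,r)$.

**Definition 1 (Configuration).** Let $X$ be the universal cover of $\mathcal M$, with length metric $\tilde d$, and fix a lift $x_0$ of $p_0$. A configuration is a point $x\in X$. Its tether length is $\tilde d(x_0,x)$.

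**Remark 2 (Standard Facts).**

(a) The space $X$ is CAT(0), so geodesics are unique and balls are convex [23, II.1, II.4]. For a point robot this is the workspace convexity of [1]. Geodesics bend only at lifted corners.

(b) The deck group is free, so roots in it are unique. Let $\mathrm{sys}$ be the least length of a non-contractible closed curve. Every deck transformation $g\ne1$ satisfies $\tilde d(x,g^jx)\ge |j|\,\mathrm{sys}$ [23, II.6].

(c) A *chord* of a simply connected polygonal surface is a segment that meets the boundary exactly in its ends. It separates the surface. Cutting a triangulation along all edges that are chords gives *blocks*. The blocks form a tree, and those met by a connected set form a subtree. A block is either one triangle without an interior vertex, or each of its triangles has an interior vertex and these vertices are connected by edges.

**Definition 3 (Loop and Tour).** A *loop* is a contractible closed curve in $\mathcal M$. A *tour* is a loop based at $p_0$. It is *$L$-admissible* if its lift from $x_0$ stays within distance $L$ of $x_0$.

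A loop of length $\ell$ can be spliced into any curve it meets without changing that curve's homotopy class. Along the loop, the tether is at most $\ell$ longer than at the splice.

### B. Problem Statement

**Problem 4 (TMV).** Find a shortest $L$-admissible tour that visits $p_1,\dots,p_N$ in this order.

**Problem 5 (TTSP).** Find a shortest $L$-admissible tour that visits a set $S$ of goals in any order. Its length is $\mathrm{OPT}(S,L)$.

Let $D$ be the largest distance from $p_0$ to a goal. Both problems are feasible exactly when $D\le L$, and we assume $0<D\le L$. Both optima lie in $[2D,2ND]$. An optimal tour therefore never needs more than $ND$ of tether, and we may take $L$ finite.

## IV. Elementary Properties of Tethered Tours

**Lemma 6.** Each problem has an optimal tour made of geodesics between lifts $x_i$ of the goals. These geodesics, and the geodesic from $x_0$ to any point of the lifted tour, have $O(n^3)$ segments each.

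*Proof.* By convexity, replacing each leg by a geodesic preserves admissibility. Only finitely many lifts are admissible, so an optimum exists.

Triangulate $\mathcal M$ by $t=O(n)$ diagonals and lift the triangulation. Choose a triangle containing each $x_i$, including $x_0$, and take the subtree they span. All the geodesics in question lie in its triangles, with at most one segment in each. The subtree consists of $O(N)$ paths with no chosen or branching triangle inside. It suffices to show that each has length $O(n^2)$.

A straight segment meets at most one lift of each diagonal. It therefore cannot join two diagonals that are $t$ steps apart on such a path. By the hourglass lemma, if no segment joins two diagonals, then all geodesics between them share a corner [24]; see [25] for the universal-cover setting.

A path with more than $2(n+1)t$ diagonals thus contains $n+1$ distinct lifted corners common to all geodesics traversing it. Two have the same projection, say $v$ and, farther from $x_0$, $gv$. Apply $g^{-1}$ to every $x_i$ beyond the path. Every leg and tether that traverses the path becomes shorter, and the others keep their lengths. This contradicts optimality. ∎

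**Lemma 7 (Small Obstacles).** Given $a>0$, one can compute in polynomial time an environment $\mathcal M'\subseteq\mathcal M$ with $O(n)$ corners and $\mathrm{sys}\ge a$ such that
$$\mathrm{OPT}_{\mathcal M'}(S,L+n^{O(1)}a)\le \mathrm{OPT}_{\mathcal M}(S,L)+n^{O(1)}a .$$

*Proof.* Choose a generic vertical direction. For every hole of diameter less than $a$, draw a slit upwards from a generic boundary point next to its top corner. Stop when the slit hits the boundary or has length $a$. Thicken the slits slightly, avoiding the base and the goals, and remove them.

A slit can end on a hole only if that hole has a higher top. The slits therefore form a forest, and $\mathcal M'$ is connected. Every hole now has diameter at least $a$, so $\mathrm{sys}\ge a$.

Reroute each crossing of a slit as follows. If the slit has a free tip, go around the tip. Otherwise go down the slit, around the small holes and slits hanging from it, and back up. Each detour has length $O(na)$ and depends continuously on the crossing point. The detours thus define a continuous map $\mathcal M\to\mathcal M'$ that is the identity outside thin strips.

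Apply this map to the tour of Lemma 6 and to its tethers at the goals. Homotopies are preserved. Each segment crosses each slit at most once, so lengths grow by $n^{O(1)}a$. Finally, replace the legs by geodesics and use convexity. ∎

**Lemma 8 (Grouping).** Let $Y\subseteq\mathcal M$ be compact. Suppose finitely many loops each have length at most $\delta$ and distance at most $\delta$ from $Y$, and every component of their union meets $Y$. For any $\ell\ge\delta$, they can be covered by loops of length at most $6\ell$ that each meet $Y$. The total length grows by a factor of at most $1+3\delta/\ell$.

*Proof.* Arrange the loops in a rooted forest in which roots meet $Y$ and children meet their parents. Take a lowest loop whose proper descendants have total length at least $\ell$. Some of its child subtrees have total length in $[\ell,3\ell]$. Splice them together with a copy of that loop and a doubled path to $Y$, at extra cost at most $3\delta$. Delete those subtrees and repeat. Each tree left at the end has length at most $2\ell$ and becomes one loop. ∎

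## V. Sparse Skeleton of a Near-Optimal Tour

Fix a small $\theta>0$ and a TTSP instance with optimum $W$. We may assume $L\le W$. A quantity is *tame* if it is at most $(\theta^{-1}\log n)^{O(1)}$. Throughout this section we assume a resolution $\iota$ with
$$\theta^2W/n^{O(1)}\le\iota\le\theta^2W/n,\qquad \mathrm{sys}\ge10\iota. \tag{1}$$
Lemma 7 will supply it.

**Definition 9 (Sparsity and Plans).** A family of curves is *$\kappa$-sparse* if its total length in every ball $B(z,r)$ with $r\ge\iota$ is at most $\kappa r$, counting multiplicity.

A *plan* consists of paths $\sigma_1,\dots,\sigma_m$, paths $\tau_0,\dots,\tau_m$ starting at $p_0$, and families of loops $\Lambda_1,\dots,\Lambda_m$, such that:

- $\tau_0$ and $\tau_m$ are constant, and $\tau_{i-1}*\sigma_i\simeq\tau_i$;
- every loop of $\Lambda_i$ meets $\sigma_i$;
- every goal lies on some $\sigma_i$ or on some loop.

The paths $\sigma_i$ and $\tau_i$ form the *skeleton*. We write $w_i$ for the total length of $\sigma_i$ and $\Lambda_i$.

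Splicing the loops into $\sigma_1*\dots*\sigma_m$ gives a tour of length $\sum w_i$. It needs at most $\max_i(|\tau_{i-1}|+w_i)$ of tether.

### A. Construction of a Sparse Alternative Path

A path homotopic to a simple polyline may still pass many times through a small disc, each time with a different tether state. The next lemma turns the excess into loops.

**Lemma 10.** Let $\alpha$ and $\chi$ be paths in $X$ with the same ends. Suppose $\chi$ has at most $q$ segments, and the projection of $\alpha$ meets the lines carrying these segments at most $q$ times. Put $\Delta=|\alpha|+|\chi|$ and let $0<\lambda<1$. Then there are a path $\sigma$ in $X$ with the same ends and a family of loops such that:

1. the projection of $\sigma$ and the loops have a connected union that contains the projection of $\alpha$;
2. their total length is at most $(1+\lambda)|\alpha|$;
3. the projection of $\sigma$ is $O(q^3\lambda^{-1}\log(2+\Delta/\iota))$-sparse.

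*Proof.* If $\chi$ is constant, take $\sigma$ constant and $\alpha$ as a loop. Otherwise, triangulate $\mathcal M$ so that its edges contain the projection of $\alpha$, the lines carrying $\chi$, and a square grid of mesh $\iota$. Lift the triangulation and work with chains modulo 2.

For a finite set $A$ of triangles of $X$, put $J(A)=\partial A+\chi$. This edge set decomposes into cycles and a path joining the ends of $\chi$. Since $X$ is contractible, $\alpha=J(A_0)$ for some $A_0$. By convexity, $A_0$ lies in a ball of radius $\Delta$.

Let $\mu(e)$ be the number of times $\alpha$ runs over an edge $e$ of $\mathcal M$. Call $A\subseteq A_0$ *feasible* if, for every $e$, the number of lifts of $e$ in $J(A)$ is at most $\mu(e)$ and has the same parity. Fix a minimal feasible $A$. We first show that few triangles of $A$ have the same projection.

*Step 1: few translates of $\chi$ touch $A$.* Call $g$ *bad* if $g\chi$ or $g^{-1}\chi$ meets a closed triangle of $A$. A *rail* is a maximal segment of $X$ lying over one of the lines.

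A rail that touches $A$ also reaches $\partial X$, so it touches $\partial A$. It therefore touches $J(A)$ or $\chi$. By feasibility, $J(A)$ has at most $2q$ vertices over the lines, and each is on at most $q$ rails. Each segment of $\chi$ meets at most $q$ rails. Hence at most $3q^2$ rails touch $A$.

A deck transformation is determined by a segment of $\chi$ and the rail containing its image. So at most $6q^3$ elements are bad.

*Step 2: cancellation.* Let $T$ be the set of $g\neq1$ such that $A$ and $gA$ share a triangle. We claim that if $g\in T$ is not bad, then $g^2\in T$. Suppose otherwise, and put
$$A'=A\setminus(gA\cup g^{-1}A).$$

Identify the orbit $\{g^je\}$ of an oriented edge with $\mathbb Z$. Let $I$ and $I'$ be the sets of indices whose left and right triangles, respectively, belong to $A$. The edges of $\partial A$ in the orbit are $I\triangle I'$.

Neither set has two elements differing by 2, so each consists of isolated elements and adjacent pairs. Passing to $A'$ deletes the pairs. This preserves the parity of $|I\triangle I'|$.

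It also does not increase this number. Indeed, an index enters the symmetric difference only if it is isolated in one set and paired in the other. Its partner then leaves the symmetric difference, and different indices have different partners.

Since $g$ is not bad, no triangle next to $\chi$ is deleted. Thus $A'$ is feasible and smaller than $A$, a contradiction.

Consequently, every $g\in T$ has a bad power $g^{2^t}\in T$, and $2^t\,\mathrm{sys}\le2\Delta$ by Remark 2(b). Roots are unique. So the number of triangles of $A$ with a common projection is at most
$$\phi=1+|T|=O\big(q^3\log(2+\Delta/\iota)\big).$$

*Step 3: removal of dense squares.* First output doubled edges to make up the even difference between $\mu$ and the multiplicities of $J(A)$. Put $\psi=4\phi+2q$.

Suppose $J(A)$ has length more than $(1+2/\lambda)\psi r$ over a closed grid-aligned square of side $r$. Let $A_1$ be the triangles of $A$ over that square. Output the cycles of $\partial A_1$ as loops, and replace $A$ by $A\setminus A_1$.

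The new $J(A)$ has length at most $\psi r$ over the square and is unchanged elsewhere. Its length thus falls by more than $2\psi r/\lambda$. Together with $\partial A_1$ it covers the old $J(A)$, with excess length at most $2\psi r$.

Repeat while possible. The total excess is at most $\lambda|\alpha|$. Take $\sigma$ to be the path in the final $J(A)$, and output the remaining cycles. Discard loops that miss the projection of $\alpha$. Every ball of radius $r\ge\iota$ lies in a grid-aligned square of side at most $4r$, which gives sparsity. ∎

### B. Construction of Beads

We now cut the optimal tour into pieces to which Lemma 10 applies. Put
$$\delta=\theta^2W,\qquad \lambda=(\theta/\log n)^C,$$
where $C$ is a sufficiently large constant.

Let $\Gamma$ be the lifted optimal tour, and mark points on it at spacing $\delta$. Take a thin polygonal neighbourhood of $\Gamma$ and of the geodesics from $x_0$ to the marks, and fill its holes. This gives a disc $K_0\subseteq X$ of perimeter $O(W/\theta^2)$. Within $K_0$, every point of $\Gamma$ is at distance at most $L+\delta$ from $x_0$.

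A *piece* is a polygonal disc $K\subseteq X$ with a closed curve $Z\subseteq K$. Its *size* is $s=|Z|+|\partial K|$, and $d_K$ is its intrinsic metric. We keep every segment of $Z$ at multiplicity at most two by deleting pairs of copies. Start with $(K_0,\Gamma)$, of size $s_0=O(W/\theta^2)$, and call $x_0$ its *port*.

The *mass* of one side of a chord $e$ is the length of $Z$ and $\partial K$ on that side, excluding $e$. Cut a piece along $e$ whenever
$$s>\iota,\qquad |e|\le2\lambda^2s,\qquad\text{both masses are at least }\lambda s .$$

If $Z$ misses $e$, keep only the side containing $Z$. Otherwise, give each side its part of $Z$ and one or two copies of each subsegment of $e$, chosen to make all degrees even. Each side then carries a closed curve. One point of $e$ becomes a port linking the two sides, and each old port goes to a side containing it. The pieces thus form a tree rooted at $x_0$.

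A new piece has size at most its mass plus $3|e|$, so the process terminates. Let $E$ be the total length of the chords used. Charge each chord to the smaller mass, at rate at most $2\lambda$. The piece containing a charged unit shrinks to at most $0.6$ of its size. Hence
$$E=O(\lambda\log(s_0/\iota))\,(s_0+6E),\quad\text{so}\quad E=O(\lambda s_0\log(s_0/\iota)).$$
The total size and the total length of the curves have each grown by at most $6E$.

Let $y$ lie on the curve of a piece. Let $K_1,\dots,K_t$ be the pieces from the root to that piece, entered through ports $u_1=x_0,\dots,u_t$, and put $u_{t+1}=y$. Then
$$\sum_{j=1}^t d_{K_j}(u_j,u_{j+1})\le L+\delta+3E. \tag{2}$$
This follows by induction on the cuts. A straight cut preserves distances within each side. Passing through the new port costs at most $2|e|$, and a new point of $e$ is within $|e|$ of an old point of $Z$.

**Lemma 11 (Bead).** Let $(K,Z)$ be a final piece of size $s$, and select at most $Q=O(\theta^{-4})$ of its ports. There are a loop $\beta$, called its *bead*, and further loops, with the following properties.

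1. Their union is connected and contains the projection of $Z$. Their total length is at most $|Z|+O(Q\lambda s)$. Each further loop has length $O(\lambda s)$ and lies within $O(\lambda s)$ of $\beta$.
2. The bead has a designated position at each selected port. For such a port $u$ and any position $y$ on $\beta$, the part of $\beta$ from $u$ to $y$ is homotopic to a path $\tau(u,y)$ with
$$|\tau(u,y)|\le d_K(u,y')+O(\lambda s)$$
for some $y'\in Z$. If $y$ is a selected port, one can take $y'=y$.
3. The bead and each $\tau(u,y)$ have length at most $2s$ and are $\kappa_0$-sparse, with $\kappa_0$ tame.

*Proof.* If $s\le\iota$, take $\beta$ to be the projection of $Z$, and use geodesics for the paths.

Otherwise, take a square lattice of mesh $\rho=\lambda^2s$, with its horizontal, vertical and diagonal lines. By averaging, a generic translate of these lines is met $O(\lambda^{-2})$ times by $Z$ and $\partial K$.

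Call the points of $K$ over lattice points *hubs*. There are $O(\lambda^{-2})$ maximal horizontal lattice segments in $K$, each of length at most $s$. So there are $O(\lambda^{-4})$ hubs.

Cut $K$ along the horizontal and vertical lines and triangulate the cells by diagonals. All edges have length at most $\sqrt2\rho$, and the interior vertices are the hubs. Since the piece is final, each chord of the triangulation has a side of mass less than $\lambda s$. Orient the tree of blocks away from these sides and take a sink $\mathcal B$. Every excursion of $Z$ outside $\mathcal B$ is shorter than $\lambda s$.

If $Z$ misses $\mathcal B$, then $|Z|<\lambda s$, and we use one point of $Z$ as the only hub. If $\mathcal B$ is a single triangle met by $Z$, we use one of its points. Otherwise we use the hubs of $\mathcal B$. In every case, any two of the hubs used are joined by $O(\lambda^{-4})$ segments along the lattice lines, by Remark 2(c).

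Divide $Z$ into $O(1/\lambda)$ arcs of length $O(\lambda s)$ whose ends are within $2\rho$ of these hubs. Prolong consecutive arcs to a common hub, by connectors of length at most $2\rho$ that meet the lines $O(1)$ times. This costs $O(\lambda s)$.

Apply Lemma 10 to each prolonged arc, with $q=O(\lambda^{-4})$. The resulting paths concatenate to a closed curve in $X$. Each selected port $u$ is within $d_K$-distance $O(\lambda s)$ of a hub $u^*$ that starts an arc. Project the closed curve, and splice in at $u^*$ a doubled shortest path of $\mathcal M$ to the projection of $u$. Its tip is the designated position. This defines $\beta$ and proves the first property.

Let $y^*$ be the hub starting the path or doubled path that contains $y$. Define $\tau(u,y)$ to run back to $u^*$, follow the geodesic of $X$ to $y^*$, and continue to $y$. It has the required class and length.

For sparsity, a shortest path of $\mathcal M$ has length at most $2r$ in a ball of radius $r$. It remains to consider the geodesic from $u^*$ to $y^*$. Its crossings with a generic line lie on distinct chords of $X$ that separate its ends. A path of $q$ segments between those ends meets all these chords, so there are at most $q$ crossings. By the Cauchy–Crofton formula, the geodesic has length at most $\pi qr$ over any Euclidean disc of radius $r$. ∎

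### C. Proof of Sparsity

**Theorem 12 (Sparse Skeleton).** Under assumption (1), there is a plan with $m=O(1/\theta)$ and
$$\sum_iw_i\le(1+O(\theta))W,\qquad w_i=O(\theta W),\qquad|\tau_i|\le L+O(\theta W), \tag{3}$$
whose skeleton is $\kappa$-sparse for a tame $\kappa$.

*Proof.* Working upwards in the tree of pieces, choose $O(s_0/\delta)$ *key* pieces whose removal leaves components of total size at most $\delta$. Add the root and the branching nodes of the subtree they span. There are now $Q=O(\theta^{-4})$ key pieces, joined by fewer than $Q$ *chains* of total size at most $\delta$ each.

Apply Lemma 11 to the pieces of this subtree, selecting $x_0$ and the ports that link them. The curves of all other pieces become loops. Give each bead a *weight* equal to the size of its piece.

Suppose that, for some $z$ and $r>0$, the beads of one chain that have weight at most $r$ and meet $B(z,3r)$ have total weight more than $r/\lambda$. Replace the stretch from the first of them to the last by a doubled shortest path between the two end ports. This is a new bead, whose weight is its length, at most $16r$. Its paths $\tau(u,y)$ run along it. The displaced beads become loops.

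Each replacement lowers the number of beads and lowers the chain's weight by at least $r/(2\lambda)$. So the process ends after adding length $O(\lambda\delta)$ per chain.

Splice the beads at their ports into a tour $\Sigma$. For a position $y$ on $\Sigma$, concatenate the paths $\tau(\cdot,\cdot)$ along the beads from the root to $y$. The resulting path $\tau_y$ is homotopic to the part of $\Sigma$ before $y$. By (2) and the choice of $\lambda$,
$$|\tau_y|\le L+\delta+3E+O(Q\lambda s_0)\le L+O(\theta W).$$
Likewise, $\Sigma$ and all the loops have total length at most $(1+O(\theta))W$.

Consider the beads through which $\Sigma$ or a given $\tau_y$ enters $B(z,r)$, where $r\ge\iota$. Such a bead of weight $s$ meets $B(z,r+2s)$.

- In each chain, those of weight at most $r$ contribute length at most $2r/\lambda$.
- For each $j\ge1$, a chain has at most $2/\lambda$ of them with weight in $(2^{j-1}r,2^jr]$. Each contributes at most $\kappa_0r$, and only $O(\log(s_0/\iota))$ values of $j$ occur.
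- The key beads contribute at most $Q\kappa_0r$.

Thus $\Sigma$ and each $\tau_y$ are sparse with a tame constant.

Every loop has length $O(\delta)$ and is within $O(\delta)$ of $\Sigma$. Their union with $\Sigma$ is connected and contains the goals. Apply Lemma 8 with $\ell=\theta W$, and attach each resulting loop at a position of $\Sigma$.

Finally, divide $\Sigma$ into $O(1/\theta)$ paths $\sigma_i$, possibly constant, so that each has length $O(\theta W)$ together with its loops. Use the paths $\tau_y$ at the division points, and constant paths at the two ends. ∎

## VI. Solutions to Problems

### A. Tethered Multi-Goal Visiting

**Theorem 13.** TMV is NP-hard, even in rectilinear environments.

*Proof.* Take a Subset Sum instance with positive integers $a_1,\dots,a_m$ of sum $a$ and target $b\le a$. Draw a horizontal path from $p_0$ in which $m$ unit edges alternate with $m$ edges of length $10a$. Its length is $\ell=m(10a+1)$.

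Over the $i$-th long edge draw a rectangular detour of height $a_i$. Put $p_i$ on this detour, at distance $4a_i$ along it from its left end. Put $p_{m+1}$ at the end of the path. Set
$$L=\ell+2b,\qquad U=2(\ell+4a-2b).$$

The universal cover of this graph is a tree. A tether of length at most $L$ to $p_{m+1}$ passes each rectangle once. It uses a set $I$ of detours with $a_I:=\sum_{i\in I}a_i\le b$. For each $i\notin I$, the lifted tour covers a further length of at least $4a_i$ over detour $i$. It traverses everything twice, so its length is at least $2(\ell+4a-2a_I)$. Side trips from the left ends attain this bound admissibly and in the right order. Hence a tour of length at most $U$ exists exactly when some $a_I=b$.

Thicken the graph to corridors of width $\omega=1/(10U)$. Distances between lifted vertices change by a factor in $[1-\omega,1]$. The original distances are integers, so the answer is unchanged. ∎

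**Theorem 14.** For $0<\varepsilon<1$, an $L$-admissible TMV tour within $1+\varepsilon$ of the optimum can be found in time $(n/\varepsilon)^{O(1)}$.

*Proof.* Let $V$ consist of the corners, the base and the goals. Let $Y$ consist of $V$ and the intersection points of distinct lines spanned by $V$.

Represent the tether by a stack of points of $V$, with $p_0$ at the bottom. Its top $u$ sees the robot's position $y\in Y$. There are four kinds of step:

- move to $y'\in Y$ if the possibly degenerate triangle $uyy'$ lies in $\mathcal M$, at cost $|yy'|$;
- push a point of $V$ lying on the segment $uy$;
- pop the top if it lies on the segment from its predecessor to $y$;
- record a visit if $y$ is the next goal.

The polyline through the stack to $y$ is always homotopic to the motion so far. Call its length at a visit the *load*. Consider a run that visits all goals with loads at most $L$ and restores the initial stack and position. Shortening its legs to geodesics [25] gives an admissible tour, by convexity.

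Conversely, the tour of Lemma 6 is such a run with at most $T=n^{O(1)}$ steps. The tethers to one straight segment form a funnel [25]. Along the segment, the tether releases the corners on one side of the funnel and then picks up those on the other. Each event occurs at a point of $Y$.

Round each move's cost up to a multiple of $\varepsilon D/T$. This adds at most $\varepsilon D$ to that run and leaves polynomially many relevant total costs.

Call a partial run *balanced at $u$* if it starts and ends with the same stack, whose top is $u$, and never pops that entry. Index such runs by $u$, their end positions, the interval of goals visited, their rounded cost, and their number of steps. For each index, compute the least possible maximum load, measured from $u$. A run with no visit has value $-\infty$.

A nonempty balanced run is a single move or visit, a concatenation of two shorter balanced runs, or a run balanced at some $v$ enclosed by a push and a pop. Concatenation takes the maximum of two values, and enclosure adds $|uv|$. Both operations are monotone, so dynamic programming fills the table in polynomial time. Return the cheapest complete run of value at most $L$. Loads are never rounded. ∎

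### B. Tethered Travelling Salesman Problem with an Additive Tether Error

**Theorem 15.** Given small $\theta>0$, one can list tours of $S$ in time $2^{(\theta^{-1}\log n)^{O(1)}}$, each with a valid upper bound on the tether it needs. With $W=\mathrm{OPT}(S,L)$, some listed tour has length at most $(1+O(\theta))W$ and bound at most $L+O(\theta W)$.

*Proof.* Put $\iota=\theta^2D/n^{C'}$ for a large constant $C'$, with $D$ computed for $S$. Apply Lemma 7 with $a=10\iota$. The errors are $O(\theta W)$, and a tour of $\mathcal M'$ needs no more tether in $\mathcal M$. We may therefore assume (1). The plan of Theorem 12 is used only in the analysis.

**Stage 1: Discretisation.** Triangulate the part of the environment in a square of side $O(nD)$ around $p_0$, with triangles of diameter at most $\theta\iota$. Let $V_0$ contain the vertices, the base and the goals. Overlay all free segments between points of $V_0$. If the overlay has $e_0$ edges, round their lengths up to multiples of $u=\theta\iota/e_0$ and subdivide them into edges of length $u$.

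The result is an unweighted plane graph $G$ of size $(n/\theta)^{O(1)}$. Put a puncture in each hole. A closed walk is a loop exactly when it is contractible in the punctured plane.

In the plan, keep one loop for each goal, adding a constant loop if the goal lies on some $\sigma_i$. Divide every curve into the fewest equal arcs of length at most $\iota$, and divide the loops also at one visit to each goal. Move division points to $V_0$, consistently at common ends, and replace each arc by a shortest path in $G$.

Each arc grows by at most $3\theta\iota$, and homotopies survive because $\mathrm{sys}\ge10\iota$. Reconnect each loop to its $\sigma_i$ by a doubled path of length $O(\iota)$. The bounds (3) still hold.

A graph ball of radius $r$ edges meets $O(\kappa(1+ru/\iota)+m)$ of the new skeleton arcs. Each has length at most $\min(2ru,4\iota)$ in the ball. After enlarging the tame constant $\kappa$, the skeleton therefore has at most $\kappa r$ edge traversals in every graph ball of radius $r\ge1$.

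**Stage 2: Recursive Decomposition.** Keep the skeleton in $G$. Draw the loops in a second copy $G'$, which we shall modify. Let $H_i$ be the multigraph formed by $\Lambda_i$. We maintain two invariants.

- In each component of $H_i$, the edges of odd multiplicity are the mod-2 boundary of a set of bounded faces without punctures. Multiplicities are kept at most two.
- Each component has one *tie*, joining one of its vertices to a position of $\sigma_i$ at the same vertex of $G$. When components merge, one tie is kept.

A *node* is a subgraph $R$ that owns the skeleton over $R$, the multigraphs over $R$, or both. We call it a skeleton, loop or mixed node. The root is $G$, mixed.

The *weight* $w$ of a node counts its edge traversals. Its *exits* are the traversals and ties with exactly one owned end, and the owned ends of skeleton walks. Its goals are those in $R$, except that a skeleton node has none. They will always lie on owned parts of the $\sigma_i$ or the $H_i$.

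Let $w_0=O(W/(\theta u))$ be the root weight, and let $k$ be a large constant times $(\kappa+m)\theta^{-2}\log w_0$. A node with $w\le k$ is a leaf. Otherwise put $r=\lfloor w/k\rfloor$ and proceed in three steps.

*(i) Carve balls.* Choose a remaining vertex at which something is owned. Let $v_j$ count the remaining traversals with an end within distance $j$ of it in the remaining graph. If $v_0=0$, remove that vertex as a ball. Otherwise some $j\in[1,r]$ has $v_j\le w^{1/r}v_{j-1}$, and we remove the ball of radius $j$. This cuts at most $v_j-v_{j-1}\le v_j\ln w/r$ traversals.

Repeat until nothing owned remains. At most $2k\ln w$ traversals are cut. Each connected part of the owned structure has an exit, so the number of balls is at most the number of exits plus $2k\ln w$.

Balls of weight at most $w/2$ become children. At most one ball is heavier. In a skeleton node none is, because $\kappa r\le w/2$.

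*(ii) Detach the skeleton.* Suppose the heavy ball is mixed. For each maximal run of $\sigma_i$ in it, add two copies of the run to $H_i$. Replace the ties in the ball by ties at the first positions of these runs. The invariants persist, and the $H_i$ now cover all goals in the ball. The added weight is at most $2\kappa r$. The skeleton in the ball becomes a skeleton child.

*(iii) Split the multigraphs in the heavy ball.* Take a breadth-first tree of the ball and triangulate the ball, both by fixed rules. Assign each edge's weight to an incident triangle, so that each triangle has weight $O(m)$. The non-tree edges form a dual tree of degree at most three. Hence one of them closes a tree path $\pi$ of at most $2r$ edges into a Jordan curve with at most three quarters of the weight on either side.

Slit $G'$ along $\pi$, giving each side of the curve its own copy of $\pi$. If the closing edge belongs to $G'$, give it to one side. Join the two copies by a rung at each end, creating a thin face without punctures.

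If $H_i$ met $\pi$, give every edge around the new face multiplicity one or two. Choose these so that the merged components have the same mod-2 interior as before, with the new face excluded. Ties on $\pi$ go to either copy. This adds weight $O(mr)$ and leaves at most $4m$ traversals between the sides. The two sides become loop children.

Every child has weight at most $4w/5$, so the depth is $O(\log w_0)$. Each level increases the weight by a factor $1+O((\kappa+m)/k)$. The total added length is $O(\theta^2w_0u)=O(\theta W)$, so (3) persists.

Each level adds $O(k\log w_0+m)$ exits to a node. Step (ii) can also double their number, but it occurs at most once on a path from the root. Later operations add no exits to an existing node. Thus every node has a tame number of exits and children.

Each $R$ is a copy of a subgraph of $G$. It is described by a tame number of centres, radii, closing edges and sides. The family $\mathcal R$ of all subgraphs with such descriptions can be enumerated in time $2^{\text{tame}}$.

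Finally, each component of each final $H_i$ is traversed by a loop. Draw its parallel edges apart and two-colour its faces, with the unbounded face white. The black faces are discs without punctures. Their boundary walks partition the edges and splice into one loop, which we start at its tie. Closing the slits gives a plan in $G$.

**Stage 3: Dynamic Programming.** A *request* specifies:

- a subgraph $R\in\mathcal R$, and whether its goals must be visited;
- a tame number of *slots*, each with two end vertices, a polynomially bounded integer length bound, and a label "robot" or "tether";
- *equations* of tame total size, each a cyclic word in slots, reversed slots and *constants*.

A constant is a walk of polynomially bounded length that follows one facial walk of $R$ in one direction, possibly repeatedly. There are polynomially many constants for each $R$, and hence $2^{\text{tame}}$ requests.

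An *answer* fills the slots with walks that have the given ends and obey the length bounds. Every equation must become a loop, and the robot slots must visit the required goals. An answer is easily checked, since contractibility amounts to reducing a word in a free group.

The algorithm stores at most one answer per request and runs for $O(\log(n/\theta))$ rounds. In each round it tries to answer every open request in all possible ways by concatenating a tame number of stored walks and single edges. This takes time $2^{\text{tame}}$.

To analyse it, we associate a request with each node $\nu$. Order the ties at each position once and for all. A loop is *absorbed* in $\nu$ if $\nu$ owns all of it and both ends of its tie. The slots are the maximal owned runs of the skeleton and of the unabsorbed loops, broken at the ties of unabsorbed loops. Absorbed loops are spliced into them, and the length bounds are the actual lengths. Every unabsorbed loop that affects this list has an exit, so the number of slots is tame.

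To define the equations, choose a thin neighbourhood $U_\nu$ of $R$ in each plane that $\nu$ uses. Choose the children's neighbourhoods disjoint and inside the interior of $U_\nu$, and make all slits below $\nu$ inside it.

For each loop and each closed curve $\tau_{i-1}*\sigma_i*\tau_i^{-1}$, fix a contracting map of a disc, transverse to all the curves $\partial U_\nu$. The preimage of $\partial U_\nu$ consists of disjoint arcs and circles. Ignore the circles. The arcs divide the disc into faces. Ownership alternates at arc ends, so each face meets the disc's boundary only in owned stretches or only in unowned ones.

Each owned face gives an equation, in which owned stretches alternate with the images of arcs. We omit the discs of absorbed loops. These equations have tame total size.

The image of an arc lies on one circle of $\partial U_\nu$, so it retracts onto a facial walk of $R$. Remove its backtracking. If the circle is contractible, also remove its full turns. Otherwise the circle winds once around a puncture. The image is homotopic to part of the disc's boundary, which has polynomially many edges, so it makes polynomially many turns. In both cases it is a permitted constant.

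We claim that *any* answers to the children's requests combine into an answer for $\nu$. Each slot of $\nu$ is a concatenation of children's slots and edges cut at $\nu$. Substituting the answers respects the length bounds and visits the goals.

For the equations, subdivide an owned face of $\nu$ by the arcs of all its children. Each subface is either an owned face of one child or has no child's slot on its boundary. After substitution, the boundary of the first kind is contractible by that child's equation. The boundary of the second kind is unchanged. So the boundary of the whole face is contractible.

The same argument applies to the disc of a loop absorbed in $\nu$ but in no child. That loop stays contractible, so splicing it in affects no equation. This proves the claim.

Leaf requests are answered by explicit edges. By induction, the root request is answered. Its slots are the $\tau_i$ and the $\sigma_i$ with their loops, and its equations are $\tau_{i-1}*\sigma_i\simeq\tau_i$.

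For every answered request of this form, with $\tau_0,\tau_m$ constant at $p_0$, list the concatenation of the robot slots and the tether bound following Definition 9. By (3), one entry has the stated properties. ∎

### C. Tethered Travelling Salesman Problem

The error $O(\theta W)$ is too large when the tour is much longer than the tether. In that case we split the goals first.

**Lemma 16.** Let $Z$ be a closed curve in a simply connected polygonal surface, triangulated with triangles of diameter at most $2\rho$. Let $\delta\ge8\rho$. By repeatedly cutting curves and closing the parts with segments inside triangles, $Z$ can be covered by at most $1+2|Z|/\delta$ closed curves with connected union and total length at most $(1+O(\rho/\delta))|Z|$. Each curve either has length at most $3\delta$, or meets a triangle with an interior vertex on every subarc of length $2\delta$.

*Proof.* While two points in one triangle divide a curve into arcs of length at least $\delta$, close both arcs with the segment between those points. After $t\ge1$ such operations, $(t+1)\delta\le|Z|+4\rho t$. This gives both bounds.

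Suppose a final curve is longer than $3\delta$ and has a subarc of length $2\delta$ meeting no triangle with an interior vertex. Consider the two halves of that subarc and the rest of the curve. These three arcs meet pairwise, so by the Helly property for subtrees they meet a common block. That block is a single triangle.

Choose a point of each arc in it. Each arc has length at least $\delta$, so two of the points are at least $\delta$ apart in both directions along the curve. Another operation is then possible, a contradiction. ∎

**Lemma 17 (Splitting).** If $|S|\ge2$, one can partition $S$ in polynomial time into $S_1,S_2$, each of size at most $2|S|/3$, with the following property. For every feasible $L$ and small $\eta>0$,
$$\sum_{i=1}^2\mathrm{OPT}\big(S_i,(1+O(\eta))L\big)\le(1+O(\eta))\,\mathrm{OPT}(S,L)+\eta^{-O(1)}L .$$

*Proof.* Take a shortest-path tree from $p_0$ to the corners and the goals. Extend it, together with $\partial\mathcal M$, to a triangulation of the sphere whose edges in $\mathcal M$ are straight. Some fundamental cycle $\Omega$ has at most two thirds of the goals strictly on either side [17, Lemma 2]. Partition the goals accordingly, distributing those on $\Omega$ to keep the size bound.

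Put $\rho=\eta^4L$ and $\delta=\eta^3L$, and take a generic square grid of mesh $\rho$. The set $\Omega\cap\mathcal M$ consists of at most three shortest paths. Its part in $B(p_0,L)$ is therefore covered by $O(L/\rho)$ subpaths of length at most $\rho$ that meet this ball. Call their union $\gamma$.

Let $Y_0$ be the tour that makes a separate shortest return trip to each grid point of $B(p_0,L+2\rho)$, and to and along each of these subpaths. It has length $\eta^{-O(1)}L$. At every position $z$ on it, the tether length is at most $d(p_0,z)+O(\rho)$.

Triangulate $\mathcal M$ along the grid, with the grid points as the only interior vertices. Apply Lemma 16 in $X$ to the lifted optimal tour $\Gamma$. By convexity, the resulting curves stay within distance $L$ of $x_0$.

Call a curve *near* if it meets a triangle whose projection contains a grid point, $p_0$, or a point of $\gamma$. Call it *far* otherwise. Every point of a near curve projects within $O(\delta)$ of $Y_0$.

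*Far curves.* Join far curves that meet a common triangle by doubled segments, along a spanning forest. This costs $O(\eta|\Gamma|+\rho)$. Each resulting group is a closed curve whose projection lies on one side of $\Omega$.

The blocks met by a group are single triangles and form a subtree. Let $t$ be the one nearest to $x_0$, and let $e$ be its chord towards $x_0$. The union of all the curves is connected, so some curve meets $e$. That curve is near, since otherwise it would belong to the group and meet a block above $t$. Hence $t$ projects within $O(\delta)$ of $Y_0$.

Choose a point $y_0$ of the group in $t$. The geodesic from $x_0$ to any point $y$ of the group crosses $e$, so
$$\tilde d(x_0,y_0)+\tilde d(y_0,y)\le L+4\rho .$$
Attaching the group to $Y_0$ at $y_0$ by a doubled shortest path thus costs $O(\delta)$ and needs at most $L+O(\delta)$ of tether.

Let $Y_i$ be $Y_0$ with all groups on side $i$ of length at least $\delta/\eta$ attached in this way. The attachments cost an $O(\eta)$ fraction of those groups' length. Keep the shorter groups as loops of their side.

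*Near curves.* Let $H$ be the sum of their projections. Overlay $H$, the grid and $\Omega$, and consider the faces with odd winding number under $H$.

Each such face lies in a face of odd winding number of a single near curve. The latter face is a disc. It lies in $B(p_0,L)$, because the curve contracts within the ball of radius $L$ in $X$. So the boundary walks of the odd faces are loops.

Take these loops, and double every edge of $H$ they miss. The result covers $H$ and has total length at most $|H|+O(L^2/\rho)$, since only grid edges and edges of $\gamma$ are added, each at most twice. Each loop lies in one grid square and on one closed side of $\Omega$. Assign it to that side.

Each loop lifts to a cell of $X$ cut along the grid. Such a cell is simply connected and has no interior vertex. Lemma 16 divides the loop into loops of length at most $3\delta$, which keep their assignment. Discard those that miss $H$.

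*Assembly.* Follow $\Gamma$ from a goal strictly on side $i$ until it reaches $p_0$ or $\Omega$. This arc ends on $Y_0$ and is covered by $Y_i$ and the loops of side $i$. We may therefore discard every component of those loops that misses $Y_i$. Goals on $\Omega$ already lie on $Y_0$.

The remaining loops have length $O(\delta/\eta)$ and distance $O(\delta)$ from $Y_i$. Apply Lemma 8 with $\ell=\eta L$ and splice the result into $Y_i$. The two tours satisfy the stated bounds. ∎

**Theorem 18 (Main Theorem).** In the model of Section III, for every $0<\varepsilon<1$, a deterministic algorithm finds in time $2^{(\varepsilon^{-1}\log n)^{O(1)}}$ a $(1+\varepsilon)L$-admissible tour that visits $S$ and has length at most $(1+\varepsilon)\,\mathrm{OPT}(S,L)$.

*Proof.* Split $S$ recursively by Lemma 17 down to single goals. The recursion has $O(N)$ nodes and depth $h=O(\log n)$.

Take $\eta=c\varepsilon/\log n$ for a small constant $c$. The tether bounds $L_j=(1+O(\eta))^jL$ given by $j\le h$ applications of the lemma are then at most $(1+\varepsilon/2)L$. Choose $F=\eta^{-O(1)}$ so that the lemma's additive term is always at most $\eta FL$. Put $\theta=c\varepsilon/F$.

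For a single goal, return the shortest return trip. At any other node, run Theorem 15 and keep the listed tours whose bound is at most $(1+\varepsilon)L$. Add the concatenation of the children's tours, and return the shortest candidate. Every returned tour is $(1+\varepsilon)L$-admissible.

We claim that the tour returned for a set $S'$ at depth $j$ has length at most
$$(1+O(\theta))(1+O(\eta))^{h-j}\,\mathrm{OPT}(S',L_j).$$
If $\mathrm{OPT}(S',L_j)\le FL$, Theorem 15 supplies such a tour, with tether bound $L_j+O(\theta FL)\le(1+\varepsilon)L$. Otherwise the additive term of Lemma 17 is at most $\eta\,\mathrm{OPT}(S',L_j)$, and the claim follows by induction from the children.

At the root the factor is at most $1+\varepsilon$. Since $1/\theta=(\varepsilon^{-1}\log n)^{O(1)}$, the running time is as stated. ∎

**Corollary 19.** The shortest contractible closed curve through given points of a polygon with holes can be approximated within $1+\varepsilon$ in time $2^{(\varepsilon^{-1}\log n)^{O(1)}}$.

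*Proof.* Take one of the points as the base and put $L=ND$. ∎

## VII. Conclusion

For a point robot with a taut, crossable tether in the plane, near-optimal tours can be found without enumerating tether states. With a prescribed order, the problem is NP-hard and has a fully polynomial approximation scheme under the exact tether bound. With a free order, it has a quasi-polynomial approximation scheme when the tether may be longer by a factor $1+\varepsilon$.

We do not know whether the second result holds in polynomial time, or without the extra tether. Disc robots and tethers that cannot be crossed also remain open.
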